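# Distortion orders under background risk: a stability criterion and a characterization of increasing risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a stochastic order generated by distorted expectations survives the addition of an independent background risk. Random variables have a finite moment of a fixed order $r\ge1$, and distortions have derivatives in the dual space. Such an order is preserved by at least one non-degenerate background risk iff it is preserved by grouping distributions into quantile classes. If it is preserved by a coin toss, then on pairs with equal means it is the Rothschild–Stiglitz order, its converse, equality or total indifference. The same conclusion holds for every continuous preorder that satisfies dual independence and is preserved by a coin toss. We list all distortion orders that are preserved by every background risk and rank some pair of different distributions with equal means. For strictly increasing $H$, the $H$-distorted stochastic dominance of Lando and Bertoli-Barsotti is preserved by no non-degenerate background risk unless $H$ is the identity. For convex $H$, we find the weakest distortion order that implies it and is preserved by every background risk. This yields a new continuum from first- to second-order dominance that is closed under convolution.

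## 1. Introduction

A prospect is seldom held in isolation. It is added to labour income or to an existing portfolio, or it is observed with error. A dominance relation is therefore much more useful if $X\succeq Y$ implies $X+Z\succeq Y+Z$ for independent $Z$. First- and second-order stochastic dominance (FSD, SSD) have this property. For orders generated by expected utilities the question is settled: the property holds iff the maximal class of utilities is translation invariant (Müller 1997). This covers the continuum between FSD and SSD of Müller et al. (2017).

Lando and Bertoli-Barsotti (2019) built a different continuum within the dual theory of Yaari (1987). Their $H$-distorted stochastic dominance ($H$-DSD) applies SSD to distribution functions transformed by a distortion $H$. The choice $H(t)=t^k$ gives power-DSD (PDSD).

Background risk can destroy such a comparison. Let $X$ take the values $0,5,17$ and $Y$ the values $0,0,20$, with equal probabilities. For $H(t)=t^2$, the integrals $\int_0^p(Q_X-Q_Y)\,dH$ of the quantile difference at $p=1/3,2/3,1$ are $0,15/9,0$, so $X$ dominates $Y$. Now add an independent $Z$ equal to $0$ or $10$ with equal probabilities. The quantile differences become $0,5,0,5,-3,-3$, and the integral at $p=1$ becomes $-10/36$.

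We ask which orders of the dual theory are free from this defect. The difficulty is that distorted expectations are linear in quantile functions, whereas convolution is not. The earlier results known to us concern individual orders. Log-concave noise preserves the dispersive order (Lewis and Thompson 1981) and the location-independent risk order (Hu et al. 2006). The orders of Müller et al. (2017) also admit a representation by distortions (Mao et al. 2022). In related directions, Mu et al. (2024) characterized the monotone statistics that are additive over independent risks, and Pomatto et al. (2020) showed that suitable noise can create dominance.

In section 2 we give necessary and sufficient conditions for a distortion order to be preserved by some non-degenerate noise, and by every noise. Section 3 contains the main result. One coin toss forces the order, on pairs with equal means, to be trivial or to be the order of Rothschild and Stiglitz (1970), up to direction. In the non-trivial case we determine the whole order, and the monotone risk-averse solutions are indexed by coherent risk measures. In section 4 we show that, among strictly increasing distortions, only the identity gives a DSD that survives a non-degenerate noise. In section 5 we find the optimal repair for convex $H$. Proofs are in the Appendix.

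## 2. Distortion orders and background risk

Fix $r\in[1,\infty)$, with conjugate exponent $r'$. All random variables (RVs) have a finite $r$-th moment. Convergence of distributions means convergence of their quantile functions in $L^r(0,1)$. Throughout, $U$ is uniform on $(0,1)$, and
$$D=D_{X,Y}=Q_X-Q_Y,\qquad \Delta(p)=\int_0^pD(t)\,dt .$$
Thus FSD, written $X\ge_1Y$, means $D\ge0$, and SSD, written $X\ge_2Y$, means $\Delta\ge0$.

A *generalized distortion* is a function $\phi(p)=\int_0^p\phi'(t)\,dt$ with $\phi'\in L^{r'}(0,1)$. It is a *distortion* if it is non-decreasing and $\phi(1)=1$. The powers $t^k$ are admitted for all $r$ when $k\ge1$, and for $r>1/k$ when $0<k<1$. We put $\rho_\phi(X)=\int_0^1Q_X\,d\phi$, so that concave distortions express risk aversion.

**Definition 1.** A relation $\succeq$ is a *distortion order* if, for some class $\Phi$ of generalized distortions,
$$X\succeq Y\quad\text{iff}\quad\rho_\phi(X)\ge\rho_\phi(Y),\ \forall\phi\in\Phi .$$
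Its *maximal generator* $\Phi^*$ consists of all $\phi$ for which $\rho_\phi$ is isotonic with $\succeq$.

Antisymmetry is not required. $H$-DSD, written $\ge_H$, is the distortion order defined by $\int_0^pD\,dH\ge0$ for all $p$. Inverse stochastic dominance of any degree (Muliere and Scarsini 1989) and the dispersive order are further examples.

**Definition 2.** A *noise* is an RV $Z$ independent of the prospects being compared. It *preserves* $\succeq$ if $X\succeq Y$ implies $X+Z\succeq Y+Z$. The relation is *stable* if every noise preserves it. A *coin toss* is a noise equal to $0$ or $1$ with equal probabilities.

By transitivity, stability is equivalent to closure under convolution.

Our basic tool describes the effect of noise on $D$. Call a uniform RV $V$ a *re-ranking* of $U$ if $V=\tau(U,\omega)$, where $\omega$ is independent of $U$ and $\tau$ is non-decreasing in its first argument. Given $X,Y,Z$, let
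$$S_s=Q_Y(U)+sD(U)+Z,\qquad V_s=(1-\eta)F_{S_s}(S_s-)+\eta F_{S_s}(S_s),\qquad V=V_\sigma .$$
Here $s\in[0,1]$, the RVs $\eta,\sigma$ are uniform on $(0,1)$, and $U,Z,\eta,\sigma$ are independent.

**Lemma 1**

$V$ is a re-ranking of $U$, and $D_{X+Z,Y+Z}(v)=E[D(U)\mid V=v]$ for almost every $v$.

This is an integrated form of the known formula for the directional derivative of a distortion risk measure (see Tsanakas and Barnett 2003).

In the presence of background risk, Definition 1 can be derived from axioms. Identify distributions with their quantile functions, and consider two conditions on a preorder.

*A1) Continuity.* If $X_n\succeq Y_n$, $X_n\to X$ and $Y_n\to Y$, then $X\succeq Y$.

*A2) Dual independence.* If $X\succeq Y$, then $\alpha Q_X+(1-\alpha)Q\succeq\alpha Q_Y+(1-\alpha)Q$ for all $\alpha\in(0,1)$ and all quantile functions $Q$.

Every distortion order satisfies both. Incomplete preferences with dual independence were studied by Maccheroni (2004).

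**Proposition 1**

A preorder that satisfies A1 and A2 and is preserved by a coin toss is a distortion order.

We now introduce two operations that involve no convolution.

**Definition 3.** Let $\pi$ be a finite partition of $(0,1)$ into intervals, and let $A_\pi$ replace a function by its average on each cell. The *grouped* RV $X_\pi$ has quantile function $A_\pi Q_X$. We say that *grouping preserves* $\succeq$ if $X\succeq Y$ implies $X_\pi\succeq Y_\pi$ for every $\pi$.

**Definition 4.** Identify $d=(d_1,\dots,d_n)$ with a step function on $n$ equal cells. Choose $x_1<\dots<x_n$ and $z_1,\dots,z_m$ such that the sums $x_i+z_j$ are distinct. List the pairs $(i,j)$ in increasing order of $x_i+z_j$, and write $d_i$ in place of $(i,j)$. The resulting vector of length $nm$ is a *shuffle* of $d$.

**Theorem 1**

Let $\succeq$ be a distortion order.

1) The following conditions are equivalent.

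   i) Some non-degenerate noise preserves $\succeq$.

   ii) Grouping preserves $\succeq$.

   iii) $\Phi^*$ contains every piecewise linear interpolant of each of its members (the knots include $0$ and $1$).

   iv) $\succeq$ is preserved by every noise $c+bN+\sum_ja_j(E_j-1)$, where $N$ is standard normal, the $E_j$ are standard exponential, all are independent and $\sum_j a_j^2<\infty$.

2) $\succeq$ is stable iff these conditions hold and, whenever a vector $d$ is the quantile difference of a pair $X\succeq Y$, so is every shuffle of $d$.

The non-degenerate laws in iv) are the Pólya frequency laws of Schoenberg (1951), which include the normal, exponential and logistic laws. Hence an order that survives any one non-degenerate noise survives Gaussian noise.

**Corollary 1**

Let a distortion order be preserved by some non-degenerate noise. If it ranks one pair with equal means for which $\Delta$ takes both signs, then $X\succeq Y$ whenever $E(X)=E(Y)$.

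Ranking intersecting Lorenz curves is a main purpose of inverse stochastic dominance of degree $m\ge3$ (see Aaberge 2009). By Corollary 1, no non-degenerate noise preserves any of these orders.

## 3. Stable orders and increasing risk

Let $\underline\Delta$ be the greatest convex minorant of $\Delta$ on $[0,1]$. Its derivative $\underline D$ is the isotonic regression of $D$ (Barlow et al. 1972). The same minorant appears in Wasserstein projections for the convex order (Alfonsi et al. 2020).

**Definition 5.** The *residual* $R_{X,Y}$ is an RV with quantile function $\underline D$.

We say that a noise has a *gap* if its support is not an interval. Every non-degenerate noise with finitely many values has a gap.

**Theorem 2**

1) Let a distortion order $\succeq$ be preserved by one noise with a gap. Then its restriction to pairs with equal means is one of four relations: equality in distribution, $X\ge_2Y$, $Y\ge_2X$, or the relation that always holds.

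2) In the last three cases, there is a class $\Phi$ of concave generalized distortions such that either $\succeq$ or its converse is the relation
$$\rho_\phi(R_{X,Y})\ge0,\quad\forall\phi\in\Phi. \tag{1}$$

3) Conversely, for every class $\Phi$ of concave generalized distortions, (1) defines a stable distortion order. It holds whenever $X\ge_2Y$ and $E(X)=E(Y)$.

By Proposition 1, the theorem applies to every preorder that satisfies A1 and A2 and is preserved by a coin toss. These assumptions mention no utility function, no mean-preserving spread and no attitude towards risk. Nevertheless, up to direction, they leave the Rothschild–Stiglitz order as the only non-trivial way of comparing prospects with equal means.

Suppose that SSD implies a stable distortion order $\succeq$ that does not hold for all pairs. Then $\succeq$ has the form (1), and the members of $\Phi$ can be taken to be concave distortions. Therefore
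$$X\succeq Y\quad\text{iff}\quad\varrho(R_{X,Y})\le0,\qquad\text{where }\varrho=\sup_{\phi\in\Phi}(-\rho_\phi).$$
This $\varrho$ is a law-invariant coherent risk measure in the form of Kusuoka (2001). Every risk measure of this form occurs. Different ones give different orders, because $R_{X,c}$ is distributed as $X-c$ for a constant $c$. The expectation gives the comparison of means, and the worst case gives SSD.

**Corollary 2**

SSD is the only preorder that satisfies A1 and A2, is preserved by a coin toss, ranks some pair of different distributions with equal means, and has $X\succeq0$ iff $X\ge0$ almost surely.

### 3.1. Some examples

*Example 1. A stable continuum beyond SSD.* Let $\Phi$ consist of $\phi(p)=\min(p/\alpha,1)$, where $0<\alpha<1$. Then (1) reads $\underline\Delta(\alpha)\ge0$. Taking a supporting line at $\alpha$, we see that this holds iff, for some $c\ge0$,
$$\int_0^p(Q_X-Q_Y)\,dt\ge c\,(p-\alpha),\quad\forall p\in[0,1].$$
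These orders are stable and become weaker as $\alpha$ increases. Their intersection is SSD.

*Example 2. The role of the gap.* The dispersive order requires $D$ to be non-increasing. Grouping preserves it, hence so does Gaussian noise. On pairs with equal means it is none of the four relations above. Thus the gap cannot simply be omitted from Theorem 2.

## 4. Instability of DSD

**Theorem 3**

Let $H$ be a strictly increasing distortion, and let $\succeq$ be a distortion order preserved by some non-degenerate noise.

1) If $\ge_H$ implies $\succeq$, then SSD implies $\succeq$. If in addition $H$ is not convex, then $X\succeq Y$ for all $X,Y$.

2) If $\succeq$ implies $\ge_H$, then $\succeq$ implies SSD.

3) Some non-degenerate noise preserves $\ge_H$ iff $H(t)=t$.

Part 1) applies however close PDSD is to FSD. A distortion order that accepts the comparisons of PDSD for one finite $k$, and survives one non-degenerate noise, accepts all those of SSD. To keep an order strictly between FSD and SSD, we must therefore discard comparisons. The next section identifies exactly which ones.

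## 5. Stable-DSD

For $l\in(0,1]$ and $u<l$, let $\lambda_l(u)$ be the slope at $u$ of the least concave majorant of $\Delta$ on $[0,l]$. A *random cut-off* is an RV $\ell$ with values in $[0,1]$, independent of $U$, such that $p=E(\ell)>0$. Let $T_\ell$ have the conditional distribution of $\lambda_\ell(U)$ given $U<\ell$.

**Definition 6.** Let $H$ be a convex distortion. We say that $X$ dominates $Y$ w.r.t. *stable-$H$-DSD*, and write $X\ge_H^*Y$, iff for every random cut-off $\ell$
$$\int_0^pQ_{T_\ell}(1-v/p)\,dH(v)\ge0. \tag{2}$$

**Theorem 4**

Let $H$ be a convex distortion.

1) $\ge_H^*$ is a stable distortion order, and it implies $\ge_H$.

2) Every stable distortion order that implies $\ge_H$ also implies $\ge_H^*$.

For $H(t)=t^k$ with $k\ge1$, we write $\ge_k^*$. Condition (2) becomes $\int_0^1Q_{T_\ell}(1-t)\,dt^k\ge0$. For integer $k$, it says that the minimum of $k$ independent copies of $T_\ell$ has a non-negative expectation. This family satisfies the four requirements C1–C4 of Lando and Bertoli-Barsotti (2019), together with a fifth.

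**Corollary 3**

The orders $\ge_k^*$, $k\ge1$, have the following properties.

C1) If $X\ge_k^*Y$ and $Y\ge_k^*X$, then $F_X=F_Y$.

C2) If $k_1>k_2$, then $\ge_{k_1}^*$ implies $\ge_{k_2}^*$.

C3) $\ge_1^*$ is SSD.

C4) $X\ge_k^*Y$ for all $k$ iff $X\ge_1Y$.

C5) Each $\ge_k^*$ is closed under convolution.

Moreover, if $Q_X-Q_Y$ is non-increasing, then $X\ge_k^*Y$ iff $X$ dominates $Y$ w.r.t. PDSD with exponent $k$.

The last statement covers a constant compared with a risky prospect, and location–scale families in which $X$ has the smaller scale. It also gives a positive result on the original order: PDSD comparisons of this kind can be added over independent risks, with the same $k$.

*Example 3.* If $Y$ is uniform on $(0,1)$, then $c\ge_k^*Y$ iff $c\ge k/(k+1)$. Hence the orders $\ge_k^*$ are all different.

*Example 4.* For $k>1$, no class of utilities generates $\ge_k^*$. Let $Y$ be a coin toss and $c=1-2^{-k}$, so that $c\ge_k^*Y$. An order generated by utilities would also rank $c$ above the mixture taking the values $0,c,1$ with probabilities $\varepsilon,1-2\varepsilon,\varepsilon$. For that pair,
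$$\int_0^1D\,dt^k=c\,\varepsilon^k-(1-c)\bigl(1-(1-\varepsilon)^k\bigr),$$
which is negative for small $\varepsilon$.

## 6. Conclusion

A distortion order is compatible with some non-degenerate background risk exactly when it is compatible with grouping. Under a coin toss, the only non-trivial comparison of prospects with equal means is that of Rothschild and Stiglitz, up to direction. The stable distortion orders implied by SSD are indexed by coherent risk measures, apart from total indifference. Between FSD and SSD, stable-DSD retains as many comparisons of DSD as a stable distortion order implying DSD can.

Two questions remain open. For stable orders that rank no pair of different distributions with equal means, Theorem 1 gives an exact criterion, but we have no list comparable to (1). We have also not determined all the noises for which part 1) of Theorem 2 holds.

## APPENDIX

We use three elementary facts.

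*(a) The cone of an order.* For a distortion order, $C_0=\{D_{X,Y}:X\succeq Y\}$ is a convex cone. By the bipolar theorem, its closure in $L^r$ is
$$C=\Bigl\{f:\int f\,d\phi\ge0,\ \forall\phi\in\Phi^*\Bigr\}.$$
Thus $C$ is weakly closed, and $X\succeq Y$ iff $D_{X,Y}\in C$. Every step function is a difference of two quantile functions.

*(b) Preserving noises.* The noises that preserve a distortion order are closed under shifts, positive multiples, independent sums and limits. This follows from the location and scale invariance of the order and from A1.

*(c) Hardy's lemma.* Let $f,g$ belong to conjugate Lebesgue spaces on $(0,l)$. If $\int_0^uf\ge0$ for all $u$, with equality at $u=l$, and $g$ is non-increasing, then $\int_0^l fg\ge0$. This is summation by parts when $g$ is a step function, and follows in general by approximation.

**Proof of Lemma 1**

$V_s$ is the distributional transform of $S_s$. It is therefore uniform, and $S_s=Q_{S_s}(V_s)$ almost surely (Rüschendorf 2009). Since $Q_Y+sD=(1-s)Q_Y+sQ_X$ is non-decreasing, $V$ is non-decreasing in $U$ for fixed $(Z,\eta,\sigma)$. So $V$ is a re-ranking.

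Fix $v$, and put $K(s)=\int_0^vQ_{S_s}$ and $g(s)=E[D(U)1_{\{V_s\le v\}}]$. Among events $B$ of probability $v$, the event $\{V_s\le v\}$ minimizes $E[S_s1_B]$, and the minimum is $K(s)$. Hence
$$K(s')\le K(s)+(s'-s)g(s),\quad\forall s,s' .$$
Thus $K$ is concave, with bounded supergradient $g$. It follows that
$$\int_0^vD_{X+Z,Y+Z}=K(1)-K(0)=\int_0^1g(s)\,ds=E[D(U)1_{\{V\le v\}}].$$
As $v$ is arbitrary, the lemma follows.

**Proof of Proposition 1**

We begin with a cancellation argument of the kind used by Dubra et al. (2004). Let $X\succeq Y$ and $D_{X',Y'}=cD_{X,Y}$, with $c>0$. For $n>c$, put $\alpha=c/n$ and $P_j=Q_{Y'}+(j/n)D_{X',Y'}$. Each $P_j$, $0\le j\le n$, is a quantile function. By A2,
$$P_{j+1}+\alpha Q_Y=P_j+\alpha Q_X\succeq P_j+\alpha Q_Y .$$
Transitivity gives $Q_{X'}+\alpha Q_Y\succeq Q_{Y'}+\alpha Q_Y$, and A1 gives $X'\succeq Y'$. Hence $X\succeq Y$ iff $D_{X,Y}$ belongs to a cone $C_0$, which is convex by transitivity. In particular, (b) holds for $\succeq$. By binary expansion, the noise $Z$ uniform on $(0,M)$ preserves $\succeq$ for every $M>0$.

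Next we show that grouping preserves $\succeq$. Let $X\succeq Y$, and let $\pi$ have cells $I_1<\dots<I_n$. Let $X_j$ be distributed as $Q_X(U)$ given $U\in I_j$. At the point of relative position $t\in(0,1)$ in $I_j$, define
$$P_{X,M}=Q_{X_j+Z}(t)-Mt .$$
This is non-decreasing in $t$, because the density of $X_j+Z$ is at most $1/M$. It lies between the essential infimum and supremum of $X_j$. Hence $P_{X,M}$ is a quantile function. Define $P_{Y,M}$ likewise.

Add $jM$ to both $Q_X$ and $Q_Y$ on $I_j$, and then add the noise $Z$. Outcomes from different cells do not overlap, so the resulting quantile difference is $P_{X,M}-P_{Y,M}$. Therefore $P_{X,M}\succeq P_{Y,M}$.

By Lemma 1, applied to $X_j$ and $0$, we have $Q_{X_j+Z}(t)-Mt=E[X_j\mid V=t]$. As $M\to\infty$, $V-Z/M\to0$ in probability, so the integral of this function over $(0,v)$ tends to $vE(X_j)$. Being monotone, the functions converge pointwise to $E(X_j)$. Their $r$-th powers are uniformly integrable, since they are conditional expectations of $X_j$. Thus $P_{X,M}\to A_\pi Q_X$ in $L^r$, and A1 gives $X_\pi\succeq Y_\pi$.

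Using A1 again, $X\succeq Y$ iff $A_\pi D\in C_0$ for all $\pi$. The members of $C_0$ that are constant on the cells of $\pi$ form a finite-dimensional convex cone. It is closed by A1, as one sees by adding a fixed steep step function to a convergent sequence. It is therefore defined by inequalities $\int fw\ge0$ with $w=A_\pi w$. Since $\int(A_\pi D)w=\int Dw$, the primitives of all these $w$ generate $\succeq$.

**Lemma A1.** For a distortion order, conditions ii) and iii) of Theorem 1 are both equivalent to $A_\pi C\subseteq C$ for all $\pi$. In that case, $C$ is invariant under averaging over any finite or countable family of disjoint intervals.

*Proof*

Condition ii) says that $A_\pi C_0\subseteq C$, which by continuity is equivalent to $A_\pi C\subseteq C$. The interpolant of $\phi$ has derivative $A_\pi\phi'$, and $\int(A_\pi f)\phi'=\int f\,A_\pi\phi'$. This gives the equivalence with iii). Averaging over one interval $I$ is the strong limit of $A_\pi$ along partitions that have $I$ as a cell and become fine elsewhere. Products and a further limit give the last statement.

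**Proof of Theorem 1**

1) Clearly iv) implies i). By Lemma A1, two implications remain.

*i) implies ii).* Let $N_n$ be the sum of $n$ independent copies of the given noise. Then $N_n$ preserves $\succeq$, and $N_n/n^2\to0$ in probability. By the Kolmogorov–Rogozin inequality (Petrov 1995),
$$\sup_xP(|N_n-x|\le K)\to0,\quad\forall K>0. \tag{3}$$

Let $X\succeq Y$, and let $W$ equal $j$ on the $j$-th cell of $\pi$. Apply Lemma 1 to $Q_X+n^2W$, $Q_Y+n^2W$ and $N_n$. Call the resulting quantile difference $D_n$. It belongs to $C$.

Fix $s\in[0,1]$ and $v\in(0,1)$, and put $G_n(u)=P(V_s\le v\mid U=u)$. This function is non-increasing and has integral $v$. If $t_n$ is a $v$-quantile of $S_s$, then for almost every $u$
$$P(N_n<y_n(u))\le G_n(u)\le P(N_n\le y_n(u)),$$
where $y_n(u)=t_n-Q_Y(u)-sD(u)-n^2W(u)$.

If $u,u'$ lie in the same cell, $y_n(u)-y_n(u')$ does not depend on $n$. Then (3) gives $G_n(u)-G_n(u')\to0$. If $u<u'$ lie in different cells, then $y_n(u)\ge n^2/2$ or $y_n(u')\le-n^2/2$. Hence $\min\{1-G_n(u),G_n(u')\}\to0$.

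Every subsequential limit of $G_n$ is therefore constant on cells, has values of the form $(1,\dots,1,c,0,\dots,0)$ and has integral $v$. The only such function is $A_\pi1_{(0,v)}$. By Helly's theorem and dominated convergence, first in $u$ and then in $s$,
$$\int_0^vD_n\to\int_0^1D\,A_\pi1_{(0,v)}=\int_0^vA_\pi D .$$
The $D_n$ are conditional expectations of $D(U)$, so they are bounded in $L^r$ and uniformly integrable. Hence $D_n\to A_\pi D$ weakly, and $A_\pi D\in C$.

*ii) implies iv).* First let $Z$ be standard exponential. By ii) and A1, it suffices to treat pairs $X\succeq Y$ whose quantile functions are constant on $n$ equal cells. By Lemma 1,
$$D_{X+Z,Y+Z}=\int_0^1f_s\,ds,\qquad f_s(v)=E[D(U)\mid V_s=v]. \tag{4}$$
So it suffices to show that $f_s\in C$ for each $s$.

Let $d_i$ and $x_i$ be the values of $D$ and $Q_Y+sD$ on cell $i$. Put $x_{n+1}=\infty$ and $c_j=P(S_s<x_j)$. Given $S_s=t\in(x_j,x_{j+1})$, the probability of cell $i$ is proportional to $e^{x_i}$ for $i\le j$, and is zero otherwise. Thus, on $(c_j,c_{j+1})$,
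$$f_s=\bar d_j:=\frac{\sum_{i\le j}e^{x_i}d_i}{\sum_{i\le j}e^{x_i}} .$$
Moreover, $c_1=0$ and
$$\frac jn-c_{j+1}=\frac1n\sum_{i\le j}e^{x_i-x_{j+1}},\quad j<n. \tag{5}$$

Let $g_j$ equal $f_s$ on $(0,c_j)$, $\bar d_j$ on $(c_j,j/n)$ and $D$ on $(j/n,1)$. Then $g_1=D$ and $g_n=f_s$. By (5), averaging $g_j$ over $(c_{j+1},(j+1)/n)$ gives $g_{j+1}$. Lemma A1 yields $f_s\in C$. (This is a corner-cutting factorization of a totally positive kernel; compare Goodman and Micchelli 1988.)

The reflected order, defined by $-X\succeq-Y$, is also a distortion order satisfying ii). Hence $-Z$ preserves $\succeq$ too. The central limit theorem, with convergence of moments, and (b) now give iv).

2) Suppose that $\succeq$ is stable and $d\in C$. Take $Q_Y=(x_i)$, $Q_X=(x_i+\varepsilon d_i)$ and $Z$ uniform on $\{z_1,\dots,z_m\}$. For small $\varepsilon>0$, $D_{X+Z,Y+Z}$ is $\varepsilon$ times the shuffle. So the shuffle belongs to $C$.

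For the converse, ii) and A1 allow us to assume that $Q_X,Q_Y$ are constant on $n$ equal cells and $Q_Z$ on $m$ equal cells. Fix $s$. Perturb the values $x_i$ of $Q_Y+sD$ and the values $z_j$ of $Q_Z$ slightly, so that Definition 4 applies and no strict inequality between sums is changed. Then $f_s$ is obtained from the corresponding shuffle by averaging over the blocks of originally tied sums. Hence $f_s\in C$, and (4) completes the proof.

For $0\le a<p<b\le1$, the *hat* $\Lambda_{a,p,b}$ vanishes outside $(a,b)$, equals $1$ at $p$, and is linear on $[a,p]$ and $[p,b]$. We say that an absolutely continuous function vanishing at $0$ is *accepted* if its derivative belongs to $C$. Under the conditions of Theorem 1, piecewise linear interpolants of accepted functions are accepted. In particular,
$$\Lambda_{a,p,b}\text{ accepted},\quad a'\le a<p'<b\le b'\quad\Longrightarrow\quad\Lambda_{a',p',b'}\text{ accepted}. \tag{6}$$
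The same holds for negative hats.

**Proof of Corollary 1**

Interpolate $\Delta$ at $0,p,1$, first with $\Delta(p)>0$ and then with $\Delta(p)<0$. By (6), both $\Lambda_{0,p,1}$ and $-\Lambda_{0,p,1}$ are accepted for every $p$. These functions span the continuous piecewise linear functions vanishing at $0$ and $1$. Since $C$ is closed, it contains every function with integral zero.

**Proof of Theorem 2**

1) Let $N$ be the cone of functions in $L^r$ whose primitive is non-negative and vanishes at $1$. Suppose that some pair $X\succeq Y$ with equal means has $\Delta(p)>0$ for some $p$. We show that $N\subseteq C$.

Call $(a,b)$ *good* if one hat $\Lambda_{a,p,b}$ is accepted. By (6), all hats on a good interval are accepted. Interpolating $\Delta$ shows that $(0,1)$ is good. Since $Z$ has a gap, there are $z_0$ and $\varepsilon>0$ with
$$P(|Z-z_0|\le\varepsilon)=0,\qquad q=P(Z<z_0)\in(0,1).$$
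We claim that if $(a,b)$ is good and $c=a+q(b-a)$, then $(a,c)$ and $(c,b)$ are good.

Let $L>\varepsilon$. Let $Q_{X'}$ equal $-L$ on $(0,a)$, $0$ on $(a,b)$ and $L$ on $(b,1)$. Let $Q_{Y'}$ agree with it outside $(a,b)$, and equal $-\varepsilon$ and $\varepsilon$ on the two halves of $(a,b)$. Since $(a,b)$ is good, $X'\succeq Y'$. Thus $D_{X'+Z,Y'+Z}\in C$, and this function is bounded by $\varepsilon$ in absolute value.

As $L\to\infty$, the three components of each distribution separate. So $D_{X'+Z,Y'+Z}$ converges almost everywhere to a function $f\in C$ that vanishes outside $(a,b)$ and satisfies
$$f(a+t(b-a))=Q_Z(t)-Q_{Z+\varepsilon B}(t),$$
where $B$ is an independent fair sign.

The primitive of $f$ is non-negative, since $Z\ge_2Z+\varepsilon B$. It vanishes at $a$, $c$ and $b$, because adding $\varepsilon B$ moves no mass across $z_0$ and preserves both conditional means. It is not identically zero on $(a,c)$ or on $(c,b)$. Indeed, adding $\varepsilon B$ strictly increases the expectation of $\sqrt{1+x^2}$ under each conditional law. Interpolation now gives an accepted hat on each of the two intervals, which proves the claim.

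Iterating, we obtain partitions of $(0,1)$ into good intervals, with mesh tending to zero. By (6), every hat whose apex avoids the countably many partition points is accepted. By closedness, all hats are accepted. A non-negative piecewise linear function vanishing at $0$ and $1$ is a non-negative combination of hats. Taking limits gives $N\subseteq C$.

The same argument applies to the converse order. So if some pair $X\succeq Y$ with equal means has $\Delta(p)<0$, then $-N\subseteq C$. If neither situation occurs, the restriction to equal means is equality in distribution. If exactly one occurs, it is SSD or its converse. If both occur, all positive and negative hats are accepted, and $C$ contains every function with integral zero.

2) Passing to the converse if necessary, assume $N\subseteq C$. Testing $\phi\in\Phi^*$ against hats shows that $\phi$ is concave.

Let $A$ denote averaging over the components of the open set $\{\underline\Delta<\Delta\}$. The minorant is linear on each component, and its derivative equals $D$ almost everywhere outside them. Hence $\underline D=AD$. By Lemma A1, $D\in C$ implies $\underline D\in C$. Conversely, $D-\underline D\in N$, so $\underline D\in C$ implies $D\in C$. Thus
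$$X\succeq Y\quad\text{iff}\quad R_{X,Y}\succeq0, \tag{7}$$
which is (1) with $\Phi=\Phi^*$.

3) We use the ironing argument familiar from optimization under majorization (Kleiner et al. 2021). Let $\Psi$ consist of the concave generalized distortions $\psi$ such that $\psi\le\phi$ and $\psi(1)=\phi(1)$ for some $\phi\in\Phi$. For such a pair, two applications of (c) give
$$\int D\,d\psi\ge\int\underline D\,d\psi\ge\int\underline D\,d\phi .$$
The choice $\psi'=A\phi'$ defines a member of $\Psi$, and for it $\int D\,d\psi=\int(AD)\,d\phi=\int\underline D\,d\phi$. Hence (1) is the distortion order generated by $\Psi$.

Let $X,Y$ satisfy (1), and let $\psi\in\Psi$. By Lemma 1,
$$\int D_{X+Z,Y+Z}\,d\psi=\int Dg,\qquad g(u)=E[\psi'(V)\mid U=u].$$
The function $g\in L^{r'}$ is non-increasing, because $V$ is a re-ranking. Moreover,
$$\int_0^pg=E[\psi'(V)1_{\{U\le p\}}]\le\psi(p),$$
with equality at $p=1$. So the primitive of $g$ belongs to $\Psi$, and $\int Dg\ge0$. This proves stability. Finally, $D\in N$ gives $\underline D=0$, so that (1) holds.

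**Proof of Corollary 2**

SSD has the stated properties. For uniqueness, apply Proposition 1 and Theorem 2. The first of the four cases is excluded by assumption. The third and fourth would give $X\succeq0$ for every $X$ with mean zero. So $N\subseteq C$, and (7) holds. Hence $X\succeq Y$ iff $\underline D\ge0$, which is equivalent to $\Delta\ge0$.

**Proof of Theorem 3**

1) Write $\psi(I)$ for the increment of $\psi$ over an interval $I$. Let $\phi\in\Phi^*$ be non-zero. It is non-decreasing, because FSD implies $\succeq$. In particular, $\phi(1)>0$.

By Theorem 1, every interpolant $\psi$ of $\phi$ belongs to $\Phi^*$. For adjacent intervals $I<J$, the step function $1_I/H(I)-1_J/H(J)$ satisfies the inequalities of $H$-DSD. Therefore
$$\frac{\psi(I)}{H(I)}\ge\frac{\psi(J)}{H(J)}. \tag{8}$$
For $\psi(p)=\phi(1)p$, this says that $H$ is convex. So if $H$ is not convex, then $\Phi^*=\{0\}$ and $\succeq$ always holds.

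If $H$ is convex, it has a positive derivative outside a countable set. Choose the interior knots of $\psi$ outside this set, and shrink $I,J$ to a knot in (8). We find that $\psi$ is concave. Refining the knots shows that $\phi$ is concave. Every member of $\Phi^*$ is thus non-decreasing and concave, and SSD implies $\succeq$.

2) Let $X\succeq Y$, and group with $(0,p)$ as the first cell. Then $X_\pi\ge_HY_\pi$, which gives $H(p)\Delta(p)/p\ge0$.

3) If a non-degenerate noise preserves $\ge_H$, apply 1) to $\ge_H$ itself. Then $H$ is convex and $\rho_H$ is isotonic with SSD. Testing against hats shows that $H$ is also concave. So $H$ is the identity. The converse is the stability of SSD.

**Proof of Theorem 4**

Let $h$ be a non-decreasing version of $H'$. Write $X\trianglerighteq Y$ iff
$$E[D(U)h(V)1_{\{V\le p\}}]\ge0 \tag{9}$$
for every $p\in(0,1]$ and every re-ranking $V$ of $U$.

*Step 1. $\trianglerighteq$ is a stable distortion order that implies $\ge_H$.* It is generated by the primitives of the functions $u\mapsto E[h(V)1_{\{V\le p\}}\mid U=u]$. Taking $V=U$ gives $\ge_H$.

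Let $X\trianglerighteq Y$, and let $V$ be given by Lemma 1. Let $V'$ be any re-ranking of $V$, constructed with fresh independent randomness. Then $V'$ is a re-ranking of $U$, and
$$E[D_{X+Z,Y+Z}(V)h(V')1_{\{V'\le p\}}]=E[D(U)h(V')1_{\{V'\le p\}}]\ge0 .$$

*Step 2. $\ge_H^*$ implies $\trianglerighteq$.* Let $V=\tau(U,\omega)$. The set $\{u:\tau(u,\omega)\le p\}$ is an initial interval. Its length $\ell(\omega)$ is a random cut-off with mean $p$.

For fixed $\omega$, the primitive of $\lambda_\ell-D$ is non-negative on $[0,\ell]$ and vanishes at $\ell$, while $h(\tau(\cdot,\omega))$ is non-decreasing. By (c), the left side of (9) is at least
$$E[\lambda_\ell(U)h(V)1_{\{V\le p\}}].$$
Given $V\le p$, the RV $V$ is uniform on $(0,p)$ and $\lambda_\ell(U)$ is distributed as $T_\ell$. The expectation of a product with given marginals is smallest when the factors are oppositely ordered. So the last display is at least the left side of (2).

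*Step 3. Every stable distortion order $\succeq$ that implies $\ge_H$ implies $\ge_H^*$.* Let $D\in C$. Assume first that $D$ is constant on $n$ equal cells and that $\ell=J/n$, with $J\in\{0,\dots,n\}$. We construct a noise that sorts the outcomes by the slopes $\lambda_\ell(U)$.

For $i\le j$, let $\lambda(i,j)$ be the value of $\lambda_{j/n}$ on cell $i$, and put $m_j=\lambda(j,j)$. When cell $j$ is appended, the last linear piece of the new majorant has slope $m_j$ and starts at a contact point of the old majorant. To the left of that point, the slopes are unchanged and at least $m_j$. To its right, the old slopes are at most $m_j$. Hence $\lambda(i,j)=\max\{\lambda(i,j-1),m_j\}$ for $i<j$, and so
$$\lambda(i,j)=\max\{m_i,\dots,m_j\}. \tag{10}$$

Put
$$\kappa_i=\#\{l:m_l\le m_i\},\qquad b_i=(n+1)^{\kappa_i},\qquad B_j=b_1+\dots+b_j,\qquad B_0=0 .$$
Let $W$ equal $B_{i-1}$ on cell $i$, and let $Z=-B_J$. If $U$ lies in cell $i>J$, then $W(U)+Z\ge0$. If $U$ lies in cell $i\le J$, then
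$$(n+1)^{\kappa}\le-(W(U)+Z)=b_i+\dots+b_J<(n+1)^{\kappa+1},$$
where $\kappa=\max\{\kappa_i,\dots,\kappa_J\}$.

Consider the events $\mathcal E_\lambda=\{U<\ell,\ \lambda_\ell(U)=\lambda\}$, in decreasing order of $\lambda$, followed by the event $\{U\ge\ell\}$. By (10), every value of the integer-valued RV $W(U)+Z$ on one of these events is strictly smaller than every value on a later one.

Choose $\varepsilon>0$ with $\varepsilon\|D\|_\infty<1/2$. Then $W+\varepsilon D$ and $W$ are quantile functions, and $W+\varepsilon D\succeq W$. After adding $Z$, each of the events above occupies the same interval of quantile levels in both distributions. Group by these intervals. By stability and Theorem 1, the resulting step function $f$ belongs to $C$.

On the interval of $\mathcal E_\lambda$, we have
$$f=\varepsilon E[D(U)\mid\mathcal E_\lambda]=\varepsilon\lambda .$$
Indeed, for each value of $J$, the set $\{u<\ell:\lambda_\ell(u)=\lambda\}$ is empty or is a maximal linear piece of the majorant, on which $D$ has average $\lambda$. Thus $f(v)=\varepsilon Q_{T_\ell}(1-v/p)$ almost everywhere on $(0,p)$. Since $\succeq$ implies $\ge_H$, we have $\int_0^pf\,dH\ge0$. This is (2).

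For general $D$ and $\ell$, replace $D$ by its averages on $n$ equal cells, which belong to $C$. Replace $\ell$ by $\ell_n=\lceil n\ell\rceil/n$. The primitives converge uniformly to $\Delta$. So the concave majorants converge on $[0,\ell)$, and their slopes converge almost everywhere. On $\{U<\ell_n\}$ these slopes are conditional expectations of $D(U)$, so their $r$-th powers are uniformly integrable. The corresponding distributions therefore converge to that of $T_\ell$, and $E(\ell_n)\to p$. The integrands in (2), extended by zero, converge in $L^r$. Hence (2) passes to the limit.

By Step 1, Step 3 applies to $\trianglerighteq$. Together with Step 2, this shows that $\trianglerighteq$ and $\ge_H^*$ coincide. Steps 1 and 3 are then the two assertions of the theorem.

**Proof of Corollary 3**

C2 holds because $Q_{T_\ell}(1-t)$ is non-increasing in $t$. C3 follows from $E(T_\ell)=E[\Delta(\ell)]/p$. Together they give C1. For C4, $D\ge0$ gives $T_\ell\ge0$. Conversely, PDSD for all large $k$ implies FSD (Lando and Bertoli-Barsotti 2019, Lemma 1 and Theorem 2). C5 is part of Theorem 4.

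Finally, let $D$ be non-increasing. Then $\lambda_l=D$ on $(0,l)$. Given $U<\ell$, the RV $U$ has a non-increasing density, so $T_\ell\ge_1D(U)$. Consequently
$$\int_0^1Q_{T_\ell}(1-t)\,dt^k\ge\int_0^1D\,dt^k,$$
and the right side is non-negative under PDSD. The reverse implication is part of Theorem 4.

## References

Aaberge, R. (2009). Ranking intersecting Lorenz curves. *Social Choice and Welfare* 33, 235–259.

Alfonsi, A., Corbetta, J., Jourdain, B. (2020). Sampling of probability measures in the convex order by Wasserstein projection. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 56, 1706–1729.

Barlow, R. E., Bartholomew, D. J., Bremner, J. M., Brunk, H. D. (1972). *Statistical Inference under Order Restrictions*. Wiley.

Dubra, J., Maccheroni, F., Ok, E. A. (2004). Expected utility theory without the completeness axiom. *Journal of Economic Theory* 115, 118–133.

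Goodman, T. N. T., Micchelli, C. A. (1988). Corner cutting algorithms for the Bézier representation of free form curves. *Linear Algebra and its Applications* 99, 225–252.

Hu, T., Chen, J., Yao, J. (2006). Preservation of the location independent risk order under convolution. *Insurance: Mathematics and Economics* 38, 406–412.

Kleiner, A., Moldovanu, B., Strack, P. (2021). Extreme points and majorization: economic applications. *Econometrica* 89, 1557–1593.

Kusuoka, S. (2001). On law invariant coherent risk measures. *Advances in Mathematical Economics* 3, 83–95.

Lando, T., Bertoli-Barsotti, L. (2019). Distorted stochastic dominance: a generalized family of stochastic orders. arXiv:1909.04767.

Lewis, T., Thompson, J. W. (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. *Journal of Applied Probability* 18, 76–90.

Maccheroni, F. (2004). Yaari's dual theory without the completeness axiom. *Economic Theory* 23, 701–714.

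Mao, T., Wu, Q., Hu, T. (2022). Further properties of fractional stochastic dominance. *Journal of Applied Probability* 59, 202–223.

Mu, X., Pomatto, L., Strack, P., Tamuz, O. (2024). Monotone additive statistics. *Econometrica* 92, 995–1031.

Muliere, P., Scarsini, M. (1989). A note on stochastic dominance and inequality measures. *Journal of Economic Theory* 49, 314–323.

Müller, A. (1997). Stochastic orders generated by integrals: a unified study. *Advances in Applied Probability* 29, 414–428.

Müller, A., Scarsini, M., Tsetlin, I., Winkler, R. L. (2017). Between first- and second-order stochastic dominance. *Management Science* 63, 2933–2947.

Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.

Pomatto, L., Strack, P., Tamuz, O. (2020). Stochastic dominance under independent noise. *Journal of Political Economy* 128, 1877–1900.

Rothschild, M., Stiglitz, J. E. (1970). Increasing risk: I. A definition. *Journal of Economic Theory* 2, 225–243.

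Rüschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference* 139, 3921–3927.

Schoenberg, I. J. (1951). On Pólya frequency functions I. *Journal d'Analyse Mathématique* 1, 331–374.

Tsanakas, A., Barnett, C. (2003). Risk capital allocation and cooperative pricing of insurance liabilities. *Insurance: Mathematics and Economics* 33, 239–254.

Yaari, M. E. (1987). The dual theory of choice under risk. *Econometrica* 55, 95–115.
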